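\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\td}{\overset{d}{\to}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{An Elementary Proof of the Joint Limit Law for Extreme Angles on High-Dimensional Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Place $n$ independent uniform points on the unit sphere of $\RR^p$. Qi and Yang (2026) proved that the smallest and the largest of the pairwise angles, suitably normalized, converge jointly to independent variables of Gumbel type whenever $n$ and $p$ both diverge. This paper gives a short elementary proof of their theorem, with the same constants and with no condition relating $p$ to $n$. A union bound, applied as the points are added one at a time, takes the place of the Chen--Stein method. The tail of a single angle is then read off from its density by one application of Taylor's formula and dominated convergence.
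\end{abstract}

\section{Introduction}\label{intro}

Extreme angles between random directions measure how well a random configuration packs the sphere and how large a sample correlation can be by chance. They are also used to test for spherical uniformity, where their limit laws supply the critical values; see \cite{CFJ13,Pham26}.

Let $X_1,\ldots,X_n$ be independent and uniformly distributed on the unit sphere $\mathbb S^{p-1}\subset\RR^p$, where $n,p\ge2$. Write
\[
\Theta_{ij}=\arccos(X_i^TX_j),\qquad
\Theta_{\min}=\min_{1\le i<j\le n}\Theta_{ij},\qquad
\Theta_{\max}=\max_{1\le i<j\le n}\Theta_{ij}.
\]
By spherical coordinates, the angle between a uniform point and any fixed point of the sphere has density
\begin{equation}\label{density}
c_p(\sin\theta)^{p-2},\quad 0\le\theta\le\pi,\qquad
c_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p-1)/2)}.
\end{equation}
Hence so does each $\Theta_{ij}$. The density is symmetric about $\pi/2$, and Stirling's formula gives $c_p/\sqrt{p-1}\to1/\sqrt{2\pi}$ as $p\to\infty$. We use no other facts about the sphere.

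Cai et al.~\cite{CFJ13}, building on Cai and Jiang~\cite{CJ12}, found the marginal limit laws of $\Theta_{\min}$ and $\Theta_{\max}$. For growing $p$ they distinguished three regimes, according to the limit of $(\ln n)/p$, and they left the law of $\Theta_{\min}+\Theta_{\max}-\pi$ open. Zhang~\cite{Zhang17} gave a normalization valid in all regimes for the related problem of angles to a single direction, in which the angles are independent. Qi and Yang~\cite{QY26} obtained such a normalization for the pairwise angles and proved that the two extremes are asymptotically independent, which settled the open question.

The proof in \cite{QY26} is the only one of that theorem that we know of. As in \cite{CFJ13} and in recent work on related extremes \cite{Hansen26,Pham26}, the dependence between the angles is handled by the Chen--Stein method, in the form given by Arratia et al.~\cite{AGG}. Poisson limits for short interpoint distances go back at least to Silverman and Brown~\cite{SB78}.

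The aim of this paper is to prove the theorem of Qi and Yang from first principles. We treat it as a birthday problem and ask, for each new point, whether it makes a forbidden angle with an earlier one. This way of exposing the points is classical. Brauchart et al.~\cite[Proposition 3.5]{BRSSWW} bound the survival function of $\Theta_{\min}$ between two birthday products, but these involve caps of different radii and do not determine the limit. The argument closest to ours is that of Perkins~\cite{Perkins16} for hard spheres. It uses both the union bound and the exact mean of the volume excluded by the earlier points. We observe that these two facts alone give a two-sided estimate that is accurate enough, whatever the dimension and the set of forbidden angles.

Section~\ref{main} states the theorem and compares the two proofs. Section~\ref{proofs} contains two lemmas and the deduction of the theorem from them.

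\section{Main Results}\label{main}

We use the normalization of \cite{QY26}. For $p=p_n$, put
\begin{equation}\label{constants}
t_n=n^{-2/(p_n-1)},\qquad
u_n=(p_n-1)(1-t_n^2),\qquad
\alpha_n=\frac{t_n}{2(p_n-1)\sqrt{1-t_n^2}}.
\end{equation}
With $\kappa=1/(2\sqrt{2\pi})$, the relevant Gumbel and reversed Gumbel distribution functions are\footnote{The display defining $D$ in \cite{QY26} has a sign misprint in its last expression. The formula here agrees with the definition $D(x)=1-\Lambda(-x)$ given there and with the formula at the end of the proof there.}
\[
\Lambda(x)=\exp\{-\kappa e^{-x/2}\},\qquad
D(x)=1-\Lambda(-x)=1-\exp\{-\kappa e^{x/2}\},\qquad x\in\RR.
\]

\begin{theorem}[Qi and Yang~\cite{QY26}, Theorem 2.1]\label{thm1}
Let $p_n\to\infty$ at an arbitrary rate, and define
\[
\overline\Theta_{\min}=\frac{\Theta_{\min}-\arcsin t_n}{\alpha_n}-\ln u_n,\qquad
\overline\Theta_{\max}=\frac{\pi-\Theta_{\max}-\arcsin t_n}{\alpha_n}-\ln u_n.
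\]
Then, as $n\to\infty$, we have the convergence in distribution
\[
(\overline\Theta_{\min},\overline\Theta_{\max})\td(Z_1,Z_2),
\]
where $Z_1$ and $Z_2$ are independent with common distribution function $D$.
\end{theorem}

The answer to the question of Cai et al.\ follows, as in \cite[Corollary 2.1(a)]{QY26}.

\begin{corollary}\label{cor1}
If $p_n\to\infty$, then $(\Theta_{\min}+\Theta_{\max}-\pi)/\alpha_n\td Z_1-Z_2$. This limit has the logistic distribution function $1/(1+e^{-x/2})$.
\end{corollary}

We end this section by saying what has been simplified. From \cite{QY26} we keep the constants \eqref{constants}, the expansion of the sine about $\arcsin t_n$, and the device of merging the two tails into one forbidden set. Both halves of the proof change.

The probabilistic half in \cite{QY26} quotes the Chen--Stein theorem and two independence properties of the angles, sets up dependency neighborhoods, and estimates three error terms. Lemma~\ref{birthday} below replaces all of this, the quoted theorem included, with a few lines. Its merit lies in its proof, since an error of the same order follows from \cite{AGG}, which also controls the whole law of the number of forbidden angles. Isaev et al.~\cite{IRZZ} give elementary non-occurrence bounds for general systems of events, again in terms of dependency neighborhoods. Adding one point at a time makes such neighborhoods unnecessary.

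The analytic half in \cite{QY26} first derives a tail formula by integration by parts. It then expands both the sine and the cosine at the threshold, and checks that the threshold lies in the range where the formula holds. Lemma~\ref{tail} instead rescales the density, in the usual manner of Laplace's method. A single Taylor formula gives the pointwise limit, and the sign of its remainder gives the dominating function. No intermediate tail formula is needed.

\section{Proofs}\label{proofs}

We write $\mathbf I(A)$ for the indicator of an event $A$. All limits and $o(\cdot)$ terms refer to $n\to\infty$. The first lemma says that all the angles avoid a small set with nearly the same probability as if they were independent.

\begin{lemma}\label{birthday}
Let $n,p\ge2$, let $B\subset[0,\pi]$ be a Borel set, and put $q=\PP(\Theta_{12}\in B)$. Then
\[
\Big|\PP(\Theta_{ij}\notin B\text{ for all }1\le i<j\le n)-(1-q)^{\binom n2}\Big|\le\binom n3q^2.
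\]
\end{lemma}

\begin{proof}
Let $A_k$ be the event that no angle among $X_1,\ldots,X_k$ lies in $B$. For $1\le k<n$ we have $\PP(A_{k+1})=\EE[F_k\mathbf I(A_k)]$, where
\[
F_k=\PP(\Theta_{i,k+1}\notin B\text{ for all }i\le k\mid X_1,\ldots,X_k).
\]
The angle between a uniform point and any fixed point lies in $B$ with probability $q$. So the union bound gives
\[
Y_k:=F_k-(1-kq)\ge0.
\]
If we condition on $X_{k+1}$ instead, the $k$ angles $\Theta_{i,k+1}$ are independent. Hence $\EE F_k=(1-q)^k$, and $\EE Y_k=(1-q)^k-1+kq\le\binom k2q^2$. Since $F_k-Y_k$ is constant,
\[
\PP(A_{k+1})-(1-q)^k\,\PP(A_k)=\EE[Y_k\mathbf I(A_k)]-\PP(A_k)\,\EE Y_k.
\]
Both terms on the right lie in $[0,\EE Y_k]$, so their difference is at most $\binom k2q^2$ in absolute value. Thus $d_k=\big|\PP(A_k)-(1-q)^{\binom k2}\big|$ satisfies $d_1=0$ and $d_{k+1}\le d_k+\binom k2q^2$. Summing over $k<n$ gives $d_n\le\binom n3q^2$.
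\end{proof}

The second lemma concerns a single angle.

\begin{lemma}\label{tail}
Let $p_n\to\infty$ and put $\theta_n(s)=\arcsin t_n+\alpha_n(s+\ln u_n)$. For every $x\in\RR$,
\[
\binom n2\,\PP\big(\Theta_{12}\le\theta_n(x)\big)\to\kappa e^{x/2}.
\]
\end{lemma}

\begin{proof}
Write $m=p_n-1$ and drop the index $n$ from the constants \eqref{constants}. Then
\[
t^m=n^{-2},\qquad \alpha=\frac{t}{2\sqrt{mu}},\qquad u\le m.
\]
Also $u\to\infty$, because the inequality $1-e^{-v}\ge v/(1+v)$ at $v=(4\ln n)/m$ gives $1/u\le1/m+1/(4\ln n)$. We may therefore assume $m\ge2$ and $u\ge1$.

Set $R_n(s)=t^{-1}\sin\theta_n(s)$ if $\theta_n(s)\in[0,\pi]$, and $R_n(s)=0$ otherwise. The substitution $\theta=\theta_n(s)$ in \eqref{density} gives
\begin{equation}\label{integral}
n^2\,\PP\big(\Theta_{12}\le\theta_n(x)\big)
=\frac{c_p}{2\sqrt m}\int_{-\infty}^x u^{-1/2}R_n(s)^{m-1}\,ds.
\end{equation}
Put $z=s+\ln u$. Whenever $\theta_n(s)\in[0,\pi]$, Taylor's formula for the sine at $\arcsin t$ reads
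\begin{equation}\label{taylor}
R_n(s)=1+\frac{z}{2m}-\frac{z^2}{8mu}\,t\sin\xi
\qquad\text{for some }\xi\in[0,\pi].
\end{equation}

Fix $s$. For large $n$ we have $0<\alpha z\le z/u\to0$, so $\theta_n(s)\in[0,\pi]$ and \eqref{taylor} applies. Since $z^2/m\le z^2/u\to0$, it gives $\ln R_n(s)=z/(2m)+o(1/m)$, and therefore
\[
u^{-1/2}R_n(s)^{m-1}=u^{-1/2}e^{z/2+o(1)}\to e^{s/2}.
\]

Since $\sin\xi\ge0$, formula \eqref{taylor} also shows that $0\le R_n(s)\le e^{z/(2m)}$ for every $s\in\RR$. With $\gamma=(m-1)/(2m)\in[1/4,1/2]$, this yields
\[
u^{-1/2}R_n(s)^{m-1}\le u^{\gamma-1/2}e^{\gamma s}\le e^{s/4}+e^{s/2}.
\]
By dominated convergence, the integral in \eqref{integral} tends to $2e^{x/2}$. The factor in front of it tends to $\kappa$, and $\binom n2/n^2\to1/2$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Fix $x,y\in\RR$. For large $n$, Lemma~\ref{tail} puts both $\PP(\Theta_{12}\le\theta_n(x))$ and $\PP(\Theta_{12}\le\theta_n(y))$ in $(0,1/2)$, so $\theta_n(x)$ and $\theta_n(y)$ lie in $(0,\pi/2)$. The two intervals forming
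\[
B_n=\big[0,\theta_n(x)\big)\cup\big(\pi-\theta_n(y),\pi\big]
\]
are then disjoint. By Lemma~\ref{tail} and the symmetry of \eqref{density}, the probability $q_n=\PP(\Theta_{12}\in B_n)$ satisfies
\[
\binom n2q_n\to\kappa\big(e^{x/2}+e^{y/2}\big).
\]
In particular $\binom n3q_n^2=O(1/n)$. No angle lies in $B_n$ exactly when $\overline\Theta_{\min}\ge x$ and $\overline\Theta_{\max}\ge y$. Hence Lemma~\ref{birthday} gives
\[
\PP\big(\overline\Theta_{\min}\ge x,\ \overline\Theta_{\max}\ge y\big)
=(1-q_n)^{\binom n2}+O(1/n)\to\Lambda(-x)\Lambda(-y).
\]
Thus the joint distribution function of $(-\overline\Theta_{\min},-\overline\Theta_{\max})$ converges at every point to that of $(-Z_1,-Z_2)$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
The statistic equals $\overline\Theta_{\min}-\overline\Theta_{\max}$, so Theorem~\ref{thm1} and the continuous mapping theorem give the convergence. The variables $E_i=\kappa e^{Z_i/2}$, $i=1,2$, are independent standard exponentials, whence
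\[
\PP(Z_1-Z_2\le x)=\PP\big(E_1\le e^{x/2}E_2\big)=\frac1{1+e^{-x/2}}.\qedhere
\]
\end{proof}

\end{document}
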